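# The Superpolynomial Price of Implicit Feedback in Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clicks do not reveal what a user examined, so bandit algorithms that learn from them treat examination as a latent variable. The known regret guarantee for logistic models of examination and relevance grows with the number of arms. One would expect $d$-dimensional features to remove this dependence, as they do when examination is observed. In this work we prove that in general they cannot. We study a page of two results, a single result that can be clicked without being examined, and an average of three logistic units. All parameters and features lie in the unit ball. With observed examination, each model admits regret $O(d\sqrt T\log T)$. With hidden examination, no policy achieves regret $\mathrm{poly}(d)\,T^{1-\alpha}$ for any $\alpha>0$, whatever its running time. For long horizons the regret is at least $\exp((\log d)^{4/3-o(1)})\sqrt T$. The construction also shows that sigmoid networks with three neurons and bounded weights have superpolynomial eluder dimension.

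## 1 Introduction

Contextual bandits are useful in information service systems because features let a learner generalize across arms. In linear bandits, and in logistic bandits with bounded parameters, $d$ features give regret $\tilde O(d\sqrt T)$ however many arms there are [1, 13, 14].

However, a click depends both on whether a result was examined and on whether it was relevant. Qi, Wu, Wang, Tang and Sun [25] modeled the two decisions by logistic functions and left examination unobserved. For Thompson sampling with the exact posterior they obtained Bayesian regret $O(|\mathcal A|+\sqrt{d|\mathcal A|T\log T})$, where $\mathcal A$ is the arm set. They proposed lists of results as the next case to study. Their bound shows no generalization across arms, which raises a basic question: *does hiding examination cost only a polynomial factor in the dimension?*

There is good reason to expect so. These models contain a fixed number of analytic units, every probability is bounded away from 0 and 1, and every unit has slope bounded away from 0. The usual sources of hard bandit instances are therefore absent.

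In this work we show that the answer is no. It is no for the model of [25] on a page of two results, when the learner sees whether the page was clicked. It is also no for a single result, once an unexamined result can be clicked. In each case we place $N$ arms in dimension $d=N^{o(1)}$ so that every policy has Bayesian regret $\Omega(\sqrt{NT})$. A policy that discards the features attains this rate. The bound holds for every $T\ge N^{1+\gamma}$, with $\gamma>0$ arbitrarily small, so it excludes every guarantee of the form $\mathrm{poly}(d)\,T^{1-\alpha}$. Revealing the examination variable reduces the regret to $O(d\sqrt T\log T)$.

The main ingredient is an exact formula for the $N\times N$ identity matrix,

$$I=P+Q\circ\exp(U).$$

The product and the exponential are entrywise. The matrices $P,Q,U$ have rank $N^{o(1)}$, and the entries of $U$ are at most $1/10$ in absolute value. No fixed polynomial could replace the exponential, because the right side would then have rank $N^{o(1)}$. In a click model, the exponential is supplied by the odds of examination.

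## 2 Related Works

Bandit algorithms have been developed for the cascade model [19], for the position-based model [20], and for general examination with linear attractiveness [22]. Their guarantees are polynomial. They rely on examination being determined by the position and the preceding items, and on the freedom to rearrange items. Qi et al. [25] let examination depend on arbitrary features of the arm, which is the setting we adopt. Their analysis uses the eluder dimension of Russo and Van Roy [27] and bounds it by $|\mathcal A|$. We show that, for our models, this step cannot be improved even when $|\mathcal A|$ is superpolynomial in $d$.

A second line of research gives lower bounds for nonlinear models. One ReLU neuron has exponential eluder dimension [10, 21], because it is flat on a half-space. Logistic bandits become hard when the parameter norm is large [11]. Superpolynomial statistical-query bounds are known for sigmoid networks whose width grows [16]. Dey et al. [9] study multi-index bandits with unknown monotone links, where the difficulty lies in learning the link. To our knowledge, no superpolynomial lower bound was known for a fixed number of logistic units with bounded logits.

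Lower bounds for misspecified linear models [12] use low-rank approximations of the identity. In a correctly specified model the approximation errors appear in the rewards and reveal the best arm. We need errors below $1/\sqrt N$, and any approximation that accurate has rank $\Omega(N)$ [4].

Our construction borrows from combinatorics. Frankl and Wilson [15] and Barrington, Beigel and Rudich [7] combine a modular test with a second test that handles the multiples of the modulus. Alon [3] and Grolmusz [17] give matrix versions of this idea. We also use the low sign rank of equality [24], and products of the kind in Newman's rational approximation [23]. The new step is to carry out the modular test *exactly over the reals*, with one exponential of a small argument.

## 3 Problem Setup

Let $\rho(z)=1/(1+e^{-z})$. The arm set $\mathcal A$ is finite and is the same in every trial. Arm $a$ has $r\le4$ known feature vectors $\mathbf x^a_1,\dots,\mathbf x^a_r\in\mathbb R^d$. A parameter $\boldsymbol\theta$ determines the logits $z_i=(\mathbf x_i^a)^{\mathsf T}\boldsymbol\theta$.

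When $a$ is played, the user draws independent coins $B_i$ with means $\rho(z_i)$. These produce an examination variable $E$ and a click $C$. The click is the reward, and its mean is $f_{\boldsymbol\theta}(a)=F(z_1,\dots,z_r)$. We consider three models.

**List model.** An arm is a page of two results, each following the model of [25], and the features may depend on the whole page. Examination is $E=(B_1,B_3)$, and relevance is $(B_2,B_4)$. The page is clicked if some result is both examined and relevant, so the objective is to avoid abandonment [26]:

$$F_{\rm list}=1-\big(1-\rho(z_1)\rho(z_2)\big)\big(1-\rho(z_3)\rho(z_4)\big).$$

**Leaky model.** An arm is one result, and $E=B_1$. The click is $B_2$ if the result is examined and $B_3$ otherwise:

$$F_{\rm leak}=\rho(z_1)\rho(z_2)+\big(1-\rho(z_1)\big)\rho(z_3).$$

The same mixture describes trust bias [2] when the latent variable is read as relevance.

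**Network model.** The user examines one of three results, chosen uniformly and independently, and $C=B_E$:

$$F_{\rm net}=\tfrac13\big(\rho(z_1)+\rho(z_2)+\rho(z_3)\big).$$

We make the usual boundedness assumptions, with both constants equal to one.

**Assumption 1.** The true parameter satisfies $\|\boldsymbol\theta^*\|_2\le1$.

**Assumption 2.** Every arm satisfies $\sum_i\|\mathbf x_i^a\|_2^2\le1$.

An *instance* consists of an arm set, its features and a prior on $\boldsymbol\theta^*$, all known to the learner. Feedback is *implicit* if the learner sees only $C$, and *explicit* if it also sees $E$. It is implicit unless stated otherwise. For a policy $\pi$, define

$$\mathrm{BayesRegret}(T,\pi)=\sum_{t=1}^T\mathbb E\Big[\max_{a\in\mathcal A}f_{\boldsymbol\theta^*}(a)-f_{\boldsymbol\theta^*}(a_t)\Big].$$

Let $R(d,T)$ be the supremum of $\inf_\pi\mathrm{BayesRegret}(T,\pi)$ over instances of dimension $d$. Padding with zeros shows that it is nondecreasing in $d$. Lower bounds on it also hold for worst-case regret.

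In our hard instances each logit uses its own block of coordinates. The bounds therefore apply when examination and relevance have separate parameters $\boldsymbol\theta_E$ and $\boldsymbol\theta_C$, as in [25]. Throughout, $c_0,c_1,\dots$ are positive absolute constants.

## 4 Construction

We want $N$ parameters and $N$ arms such that each parameter raises the click probability of one arm and leaves the others almost unchanged. We first give a formula for the indicator of a point, and then evaluate it inside each click model.

### 4.1 An exponential formula for a point mass

For a function $\psi=\sum_\chi\hat\psi(\chi)\chi$ on a finite abelian group $G$, write

$$\|\psi\|=\sum_\chi|\hat\psi(\chi)|,\qquad \mathrm{sp}(\psi)=\#\{\chi:\hat\psi(\chi)\ne0\}.$$

The sparsity $\mathrm{sp}(\psi)$ is the rank of the matrix $(\psi(a-s))_{a,s}$, and it will control the dimension. The norm $\|\psi\|$ will control the lengths of the features. Put $\lambda_1=\log N$, $\lambda_2=\log\lambda_1$ and $\lambda_3=\log\lambda_2$.

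**Proposition 1.** For every large $N$ there are a finite abelian group $G$ with $|G|\ge N$ and functions $P,Q,U:G\to\mathbb R$ such that

$$P(g)+Q(g)e^{U(g)}=\mathbf 1\{g=0\}\qquad\text{for all }g\in G.\tag{1}$$

They satisfy $P(0)=Q(0)=\frac12$, $U(0)=0$, $|P|\le Q$ and $\|U\|\le\frac1{10}$. All three have sparsity at most $D$, and $\max\{1,\|P\|,\|Q\|\}\le\Gamma$. One may choose either

- (a) $\log D=O(\lambda_1\lambda_3/\lambda_2)$ and $\log\Gamma=o(\lambda_1)$, or
- (b) $\log D=O(\lambda_1^{3/4}\lambda_2^{1/4})$ and $\log\log\Gamma=O(\lambda_1^{1/4}\lambda_2^{3/4})$.

**Remark 1.** The proof is in Appendix B, and the idea is as follows. Let $g$ have $k^2$ coordinates, of which $h$ are nonzero, where $k$ is a power of two. A polynomial of degree $O(k)$ in $h$ removes the nonzero multiples of $k$. The remaining values of $h$ are detected by a parity.

This parity is the *sign* of a product of simple factors, each involving fewer than $k$ coordinates. The product has low rank because its factors are simple. The logarithm of its absolute value also has low rank, because it is a sum of functions of few coordinates. One exponential therefore cancels the magnitude exactly and leaves the sign.

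### 4.2 Evaluating the formula with a click model

Each model has a direction in which user behavior can change without changing the click probability. In the list model, for example, attention can move from one result to the other. We hide $U$ in this direction.

**Lemma 1.** For each model there is a map $Z(v,p,q)=\mathbf b+v\mathbf u+\boldsymbol\phi(p,q)\in\mathbb R^r$ with the following properties. We have $\|\mathbf b\|_1\le\log2$ and $\|\mathbf u\|_1\le2$. The function $\boldsymbol\phi$ is analytic near the origin, with $\boldsymbol\phi(0,0)=0$. For all $v$ and all sufficiently small $p,q$,

$$F(Z(v,p,q))=\tfrac12\quad\text{if }p+qe^v=0,\tag{2}$$

$$F(Z(0,p,p))\ge\tfrac12+\tfrac{p^2}6\quad\text{if }p\ge0.\tag{3}$$

By Eq (1), the logits $Z(U,\epsilon P,\epsilon Q)$ give click probability exactly $\frac12$ at every $g\ne0$, and a larger one at $g=0$. Truncating the Taylor series of $\boldsymbol\phi$ makes these logits low rank. This gives the following proposition. Both statements are proved in Appendix C.

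**Proposition 2.** Let $N,D,\Gamma$ be as in Proposition 1. Let $0<\Delta\le(c_0\Gamma)^{-4}$, and let $K\ge4+4\log N/\log(1/\Delta)$ be an integer. In each model there are a set $\mathcal A$ of $N$ arms and parameters $(\boldsymbol\theta_s)_{s\in\mathcal A}$, in dimension at most $8(4D)^K$, that satisfy Assumptions 1 and 2 and

$$\Big|f_{\boldsymbol\theta_s}(a)-\tfrac12-\Delta\,\mathbf 1\{a=s\}\Big|\le\frac\Delta N\qquad\text{for all }a,s\in\mathcal A.\tag{4}$$

## 5 Regret Analysis

We first derive lower bounds from Proposition 2 and then compare them with two upper bounds. Every statement holds for each of the three models. The proofs are in Appendices D and E.

**Theorem 1.** Let $\gamma\in(0,1]$. For every $N\ge N_0(\gamma)$ and every $T\ge N^{1+\gamma}$, there is an instance with $N$ arms and dimension

$$d\le N^{\,c_1\log\log\log N/(\gamma\log\log N)}$$

on which every policy $\pi$ satisfies

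$$\mathrm{BayesRegret}(T,\pi)\ge\tfrac1{25}\sqrt{NT}.\tag{5}$$

**Remark 2.** Eq (5) is tight up to a constant, since $O(\sqrt{NT})$ is achievable without features [5]. On these instances, a correct model with $N^{o(1)}$ parameters improves the regret by at most a constant factor.

**Corollary 1.** Let $\alpha\in(0,\frac12)$ and $d\ge d_0(\alpha)$. Then

$$R(d,T)\ge T^{1-\alpha}\qquad\text{whenever}\qquad T_0(\alpha)\le T\le d^{\,c_2\alpha\log\log d/\log\log\log d}.$$

In particular, there are no constants $A,\alpha>0$ such that $R(d,T)\le A\,d^AT^{1-\alpha}$ for all $d$ and $T$.

The next theorem shows that the cost is not an additive burn-in term. It multiplies $\sqrt T$ at every sufficiently long horizon.

**Theorem 2.** For all large $d$ and all $T\ge\exp\exp\sqrt{\log d}$,

$$R(d,T)\ge\exp\!\left(c_3\frac{(\log d)^{4/3}}{(\log\log d)^{1/3}}\right)\sqrt T.\tag{6}$$

The construction also has a consequence outside click modeling.

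**Corollary 2.** Consider the networks $\mathbf x\mapsto\frac13\sum_{i=1}^3\rho(\mathbf w_i^{\mathsf T}\mathbf x)$ on the unit ball of $\mathbb R^d$, with $\sum_i\|\mathbf w_i\|_2^2\le1$. Their $\varepsilon$-eluder dimension is not bounded by any polynomial in $d$ and $1/\varepsilon$.

For one neuron, the eluder dimension is $O(d\log(1/\varepsilon))$ [21, 27].

**Remark 3.** Recording a separate click for every position does not remove the difficulty. Consider the following two-result model, in the style of [8, 18]. The user examines the first result and moves on if she skips it. If she clicks it, she is unsatisfied with probability $\rho(z_1)$. She then examines the second result with probability $\rho(z_2)$ if unsatisfied, and $\rho(z_3)$ if satisfied.

Give both results relevance $\frac12$. The expected number of clicks is then $\frac34+\frac14F_{\rm leak}$, and both clicks can be simulated from one click of the leaky model. Theorems 1 and 2 therefore hold for this model with the bounds divided by four.

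We now turn to upper bounds. The first shows that the lower bounds are caused by hiding $E$.

**Proposition 3.** With explicit feedback, for every arm set and $T\ge2$, some policy has expected regret $O(d\sqrt T\log T)$ for every $\boldsymbol\theta^*$.

The second shows that the cost of implicit feedback is at most quasi-polynomial.

**Proposition 4.** With implicit feedback, Thompson sampling from the exact posterior satisfies, for every instance and every integer $K\ge0$,

$$\mathrm{BayesRegret}(T,\pi^{TS})\le\sqrt{\tfrac12(d+1)^KT\log|\mathcal A|}+c_4\,2^{-K}T.\tag{7}$$

**Remark 4.** By Eq (7), average regret $\varepsilon\le\frac12$ is reached within $(d+1)^{O(\log(1/\varepsilon))}\log|\mathcal A|$ trials. Our hard instances have at most $T$ arms, so Corollary 1 shows that no polynomial in $d$, $1/\varepsilon$ and $\log|\mathcal A|$ suffices. Propositions 3 and 4 use standard methods and are included to complete the comparison.

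## 6 Conclusion

We showed that hiding examination can take a smooth, bounded click model from $\tilde O(d\sqrt T)$ regret to having no polynomial guarantee. The obstruction is statistical, so neither exact inference nor a better exploration rule avoids it. A polynomial guarantee for these models must restrict the arm set or use more feedback.

Our bounds are asymptotic and use specially designed arm sets, so they do not predict performance on a particular click log. The exact quasi-polynomial rate remains open. We also do not settle the single-result model $\rho(z_1)\rho(z_2)$ of [25]. Lemma 1 requires a line on which $F$ is constant, and that function is strictly log-concave. It would be valuable to know whether it admits $\mathrm{poly}(d)\sqrt T$ regret, since a second result or a nonzero chance of unexamined clicks can destroy this property.

## Appendix A Preliminaries

We use the following standard facts, each immediate from the Fourier expansion.

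- Both $\|\cdot\|$ and $\mathrm{sp}$ are subadditive and submultiplicative.
- We have $|\psi(g)|\le\|\psi\|$ for every $g$.
- The indicator of a point has norm one.
- A function on a group $H$ keeps its norm and sparsity when viewed as a function of one coordinate of $H^n$.

The first lemma turns functions on $G$ into logits.

**Lemma 2.** Let $\psi_1,\dots,\psi_r:G\to\mathbb R$ satisfy $\sum_i\|\psi_i\|\le1$. In dimension $2\sum_i\mathrm{sp}(\psi_i)$ there are vectors $\boldsymbol\theta_s$ and $\mathbf x_i^a$, for $s,a\in G$, that satisfy Assumptions 1 and 2 and $(\mathbf x^a_i)^{\mathsf T}\boldsymbol\theta_s=\psi_i(a-s)$. Features with different $i$ use disjoint coordinates.

*Proof.* Use one complex coordinate for each pair $(i,\chi)$ with $w=\hat\psi_i(\chi)\ne0$. In that coordinate give $\boldsymbol\theta_s$ the value $|w|^{1/2}\chi(s)$. Give $\mathbf x_i^a$ the value $w|w|^{-1/2}\chi(a)$, and give the other feature vectors the value zero.

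Identify $\mathbb C$ with $\mathbb R^2$. The real inner product is

$$\mathrm{Re}\sum_\chi\hat\psi_i(\chi)\chi(a)\overline{\chi(s)}=\psi_i(a-s).$$

Both $\|\boldsymbol\theta_s\|_2^2$ and $\sum_i\|\mathbf x_i^a\|_2^2$ equal $\sum_i\|\psi_i\|$. $\square$

The second lemma is the modular test used in [7, 15].

**Lemma 3.** Let $k\ge2$ be a power of two and let $h\ge0$ be an integer. Then $\sum_{i=1}^{k-1}\binom hi$ is odd if and only if $k\nmid h$.

*Proof.* Write $h=jk+b$ with $0\le b<k$. Modulo 2 we have $(1+y)^h=(1+y^k)^j(1+y)^b$, so $\binom hi\equiv\binom bi$ for $i<k$. The sum is therefore congruent to $2^b-1$. $\square$

## Appendix B Proof of the exponential formula: Proposition 1

We first construct $P,Q,U$ over a general group, then bound their norms and sparsities, and finally choose the parameters.

### B.1 The identity

Let $k\ge2$ be a power of two and let $n=k^2$. Let $H$ be an abelian group of order $m\ge2$, and set $G=H^n$. Fix a function $Y:H\to\mathbb R$ with $Y(0)=0$ and $Y\ge1$ elsewhere. Let $J=1/Y$ away from zero, with $J(0)=0$. Fix $L\ge\max\{1,\|Y\|,\|J\|\}$.

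Let $\mathcal S$ be the family of subsets of $\{1,\dots,n\}$ with between $1$ and $k-1$ elements. Put

$$M=|\mathcal S|\le n^k=k^{2k},\qquad\Lambda=40ML^k.$$

For $g\in G$, let $h(g)$ be the number of nonzero coordinates, and define

$$Y_S(g)=\prod_{l\in S}Y(g_l),\qquad J_S(g)=\prod_{l\in S}J(g_l),\qquad W=\prod_{j=1}^k\Big(1-\frac h{jk}\Big)^2.$$

The three functions are

$$P=\frac W2\prod_{S\in\mathcal S}(1-\Lambda Y_S),\qquad Q=\frac W2\prod_{S\in\mathcal S}(1+\Lambda Y_S),\qquad U=-2\sum_{S\in\mathcal S}\operatorname{artanh}\frac{J_S}\Lambda.\tag{8}$$

Clearly $|P|\le Q$. At $g=0$ we have $P=Q=\frac12$ and $U=0$, so Eq (1) holds there.

Now fix $g\ne0$ and $S\in\mathcal S$, and consider the ratio

$$\frac{1-\Lambda Y_S}{(1+\Lambda Y_S)\exp(-2\operatorname{artanh}(J_S/\Lambda))}.$$

If some coordinate in $S$ is zero, then $Y_S=J_S=0$ and the ratio is $1$. Otherwise $J_S=1/Y_S$, and the exponential equals $(\Lambda Y_S-1)/(\Lambda Y_S+1)$. The ratio is then $-1$.

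The second case occurs for exactly $\nu=\sum_{i=1}^{k-1}\binom hi$ sets $S$. Multiplying over $S$ gives

$$P=(-1)^\nu\,Qe^U.$$

If $k\nmid h$, then $\nu$ is odd by Lemma 3, so $P+Qe^U=0$. If $k\mid h$, then $h\in\{k,2k,\dots,k^2\}$, so $W=0$ and $P=Q=0$. This proves Eq (1).

### B.2 Norms and sparsities

We have $\|J_S/\Lambda\|\le1/(40M)$, and the Taylor coefficients of $\operatorname{artanh}$ are nonnegative. Hence

$$\|U\|\le2M\operatorname{artanh}\frac1{40M}\le\frac1{10}.$$

Each summand of $U$ depends on fewer than $k$ coordinates, so $\mathrm{sp}(U)\le Mm^k\le(nm)^k$.

Write $h=n-\sum_l\mathbf 1\{g_l=0\}$. Each function $1-h/(jk)$ then has norm at most $1+2k$ and sparsity at most $nm$. Thus $\|W\|\le(1+2k)^{2k}$ and $\mathrm{sp}(W)\le(nm)^{2k}$.

Let $\Omega$ consist of the trivial character and the characters occurring in $Y$. Let $\Omega^M$ be the set of products of $M$ elements of $\Omega$. Each product over $\mathcal S$ in Eq (8) is a polynomial of degree at most $M$ in each $Y(g_l)$, so its sparsity is at most $|\Omega^M|^n$. Its norm is at most $(1+\Lambda L^k)^M$. We may therefore take

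$$D=(nm)^{2k}\,|\Omega^M|^n,\qquad\Gamma=(1+2k)^{2k}(1+40ML^{2k})^M.$$

We will choose $N^{1/n}\le m\le2N^{1/n}$. Then $|G|\ge N$, and

$$\log D\le\frac{2\lambda_1}k+2k\log(2k^2)+k^2\log|\Omega^M|,\qquad\log\Gamma=O\big(Mk\log(kL)\big).\tag{9}$$

### B.3 Choice of parameters

**Case (a).** Let $k$ be the largest power of two not exceeding $\lambda_2/(4\lambda_3)$. Then $M\le k^{2k}\le\sqrt{\lambda_1}$. Take $H=\mathbb Z_2^\ell$ with $\ell=\lceil(\log_2N)/n\rceil$, and let $Y$ be the Hamming weight.

In terms of the coordinate characters, $Y=\sum_{i\le\ell}(1-\chi_i)/2$. Hence $\|Y\|=\ell$ and $|\Omega^M|\le(\ell+1)^M$. To bound $\|J\|$, define for $y\in[0,1]$

$$\kappa_y=y^{Y}=\prod_{i\le\ell}\Big(\frac{1+y}2+\frac{1-y}2\chi_i\Big),$$

where $\kappa_0$ is the indicator of zero. Each factor has norm one and differs from its value at $y=0$ by a function of norm $y$. Telescoping gives $\|\kappa_y-\kappa_0\|\le\ell y$. Since

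$$J=\int_0^1(\kappa_y-\kappa_0)\,\frac{dy}y,$$

we obtain $\|J\|\le\ell$. So we may take $L=\ell$.

In Eq (9), the term $2\lambda_1/k$ is $O(\lambda_1\lambda_3/\lambda_2)$. The other terms of $\log D$, and $\log\Gamma$ itself, are $O(\sqrt{\lambda_1}\,\lambda_2^3)$. This proves (a).

**Case (b).** Let $k$ be the largest power of two not exceeding $(\lambda_1/\lambda_2)^{1/4}$. Take $H=\mathbb Z_m$ with $m=\lceil N^{1/n}\rceil$, and let $Y(j)=m^2\sin^2(\pi j/m)$. Then $Y\ge4$ away from zero and $\|Y\|\le m^2$. Expanding $J$ into point masses gives $\|J\|\le m$, so we may take $L=m^2$.

Here $\Omega=\{\chi^{-1},1,\chi\}$ with $\chi(j)=e^{2\pi\mathrm ij/m}$, so $|\Omega^M|\le2M+1$. Eq (9) gives

$$\log D=O\big(\lambda_1/k+k^3\log k\big)=O(\lambda_1^{3/4}\lambda_2^{1/4}),$$

$$\log\log\Gamma=O(k\log k+\lambda_2)=O(\lambda_1^{1/4}\lambda_2^{3/4}).$$

This proves (b). $\square$

## Appendix C Embedding into the click models

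### C.1 Proof of Lemma 1

Write $w=e^v$, and recall that $\rho(2\operatorname{artanh}y)=(1+y)/2$. In each case the conditions on $\mathbf b$, $\mathbf u$ and $\boldsymbol\phi$ can be read from the formula for $Z$.

**List model.** Set $\delta_1=q(p-q)$ and $\delta_2=p(2p-q)/(1-pq)$, and take

$$Z=\big(\log2+v,\ \ 2\operatorname{artanh}\delta_1,\ \ -v,\ \ 2\operatorname{artanh}\delta_2\big).$$

Then

$$1-F=\frac{1+w-w\delta_1}{1+2w}\cdot\frac{1+2w-\delta_2}{2(1+w)}=\frac12\Big(1-\frac{w\delta_1}{1+w}\Big)\Big(1-\frac{\delta_2}{1+2w}\Big).$$

If $p=-qw$, then $\delta_1=-q^2(1+w)$ and $\delta_2=q^2w(1+2w)/(1+q^2w)$. The two brackets equal $1+q^2w$ and its reciprocal, which proves Eq (2). At $(0,p,p)$ we have $\delta_1=0$ and $F=\frac12+\frac{p^2}{6(1-p^2)}$, which proves Eq (3).

**Leaky model.** Take $Z=(v,\ 2\operatorname{artanh}q,\ 2\operatorname{artanh}p)$. Then

$$F=\frac12+\frac{p+qw}{2(1+w)}.$$

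This proves Eq (2). At $(0,p,p)$ the value is $\frac12+\frac p2$, which proves Eq (3).

**Network model.** Take

$$Z=\Big(v+\log\frac{1-q(p-q)}{1-p(p-q)},\ \ -v,\ \ 2\operatorname{artanh}(2pq)\Big).$$

If $p=-qw$, then

$$e^{z_1}=\frac{w+q^2w(1+w)}{1-q^2w(1+w)}.$$

The three probabilities are $\frac w{1+w}+q^2w$, $\frac1{1+w}$ and $\frac12-q^2w$. They sum to $\frac32$, which proves Eq (2). At $(0,p,p)$ we have $F=\frac12+\frac{p^2}3$, which proves Eq (3). $\square$

### C.2 Proof of Proposition 2

Write $\phi_i(p,q)=\sum_{j,l}\phi_{ijl}\,p^jq^l$. These series have no constant term. So there is an absolute $\eta\in(0,1)$ such that Lemma 1 holds for $|p|,|q|\le\eta$ and

$$\sum_{i,j,l}|\phi_{ijl}|\,\eta^{j+l}\le\tfrac1{10}.\tag{10}$$

Set $c_0=5/\eta$. The hypothesis on $\Delta$ then gives $5\Gamma\sqrt\Delta\le\eta\Delta^{1/4}\le\eta$.

The function $p\mapsto F(Z(0,p,p))-\frac12$ is continuous and vanishes at zero. By Eq (3), it takes the value $\Delta$ at some $p_*\in(0,\sqrt{6\Delta}\,]$. Put $\epsilon=2p_*\le5\sqrt\Delta$, so that

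$$\|\epsilon P\|,\ \|\epsilon Q\|\le\eta\Delta^{1/4}.\tag{11}$$

Define $Z^*(g)=Z(U(g),\epsilon P(g),\epsilon Q(g))$. By Eqs (1) and (2) and the choice of $p_*$,

$$F(Z^*(g))=\tfrac12+\Delta\mathbf 1\{g=0\}.$$

We approximate $Z^*$ by

$$\psi_i=b_i+u_iU+\sum_{j+l\le K}\phi_{ijl}\,(\epsilon P)^j(\epsilon Q)^l.$$

Three properties of these functions are needed.

*Norm.* By Eqs (10) and (11), $\sum_i\|\psi_i\|\le\log2+\frac2{10}+\frac1{10}<1$.

*Sparsity.* Every character in $\psi_i$ is a product of $K$ characters, each trivial or occurring in $P$, $Q$ or $U$. Hence $\mathrm{sp}(\psi_i)\le(4D)^K$.

*Accuracy.* By Eqs (10) and (11) and the choice of $K$, for every $g$,

$$\sum_i|\psi_i(g)-Z_i^*(g)|\le\Delta^{K/4}\le\Delta/N.$$

Apply Lemma 2 and let $\mathcal A$ be any $N$ elements of $G$. The dimension is at most $8(4D)^K$. Every partial derivative of $F$ is bounded by one, so Eq (4) follows. $\square$

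In the leaky model, $P\le Q$ and the Taylor polynomials of $\operatorname{artanh}$ are increasing. So $z_2\ge z_3$ in these instances, and examination never lowers the click probability.

## Appendix D Proofs of the lower bounds

### D.1 Regret on the constructed instances

The following is the standard argument of [6], adjusted for the error in Eq (4).

**Lemma 4.** Let $T\ge N\ge16$, and suppose Eq (4) holds with $\Delta=\sqrt{N/(160T)}$. Under the uniform prior on $(\boldsymbol\theta_s)$, every policy has Bayesian regret at least $\sqrt{NT}/25$.

*Proof.* Let $\mathbb P_s$ be the law of the history under $\boldsymbol\theta_s$. Let $\mathbb P_\circ$ be its law when every click has mean $\frac12$. Let $n_s$ count the plays of arm $s$.

All means lie within $2\Delta\le\frac14$ of $\frac12$. For $|y|\le\frac14$, the divergence between Bernoulli means $\frac12$ and $\frac12+y$ is $-\frac12\log(1-4y^2)\le4y^2$. The chain rule gives

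$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_s)\le16\Delta^2\,\mathbb E_\circ[n_s]+4T\Delta^2/N^2.$$

The average over $s$ is at most $20T\Delta^2/N=\frac18$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac14$. Therefore

$$\frac1N\sum_s\mathbb E_s[n_s]\le\frac TN+\frac T4\le\frac{5T}{16}.$$

Under $\boldsymbol\theta_s$, each play of another arm costs at least $\Delta(1-2/N)\ge7\Delta/8$. The Bayesian regret is thus at least $\frac78\cdot\frac{11}{16}\Delta T\ge\sqrt{NT}/25$. $\square$

### D.2 Proof of Theorem 1

Use case (a) of Proposition 1, with $\Delta=\sqrt{N/(160T)}\le N^{-\gamma/2}$. Since $\Gamma=N^{o(1)}$, we have $\Delta\le(c_0\Gamma)^{-4}$ once $N\ge N_0(\gamma)$.

Proposition 2 applies with $K=\lceil4+8/\gamma\rceil$ and gives

$$\log d=O(K\log D)=O\Big(\frac{\lambda_1\lambda_3}{\gamma\lambda_2}\Big).$$

Lemma 4 gives Eq (5). $\square$

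### D.3 Proof of Corollary 1

Apply Theorem 1 with $\gamma=\alpha$ and $N=\lfloor T^{1/(1+\alpha)}\rfloor$. For $T\ge T_0(\alpha)$ we have $N\ge T^{1-\alpha}$. The regret is then at least $T^{1-\alpha/2}/25\ge T^{1-\alpha}$.

It remains to check the dimension. The function $\omega(x)=\log x\cdot\log\log\log x/\log\log x$ is eventually increasing. Let $T_d$ be the upper limit on $T$ in the corollary. Then $\omega(T_d)=(1+o(1))\,c_2\alpha\log d$. With $c_2=1/(2c_1)$, the logarithm of the dimension is at most

$$c_1\omega(N)/\alpha\le c_1\omega(T_d)/\alpha\le\log d$$

for large $d$.

For the last claim, we may assume $\alpha<1$. Apply the first claim with $\alpha/2$ at the largest permitted horizon. A bound $A\,d^AT^{1-\alpha}$ would force $T^{\alpha/2}\le A\,d^A$, which fails because this horizon is superpolynomial in $d$. $\square$

### D.4 Proof of Theorem 2

For a small absolute constant $c>0$, let

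$$N=\Big\lceil\exp\big(c\,(\log d)^{4/3}(\log\log d)^{-1/3}\big)\Big\rceil.$$

Case (b) of Proposition 1 gives $\log D=O(c^{3/4}\log d)$ and $\log\log\Gamma\le(\log d)^{1/3+o(1)}$. Fix $c$ so that $8(4D)^8\le d$ for large $d$.

Since $\log T\ge e^{\sqrt{\log d}}$, both $\log N$ and $\log\Gamma$ are $o(\log T)$. Hence $\Delta=\sqrt{N/(160T)}$ is at most $\min\{1/N,(c_0\Gamma)^{-4}\}$ for large $d$. Proposition 2 applies with $K=8$, and Lemma 4 gives Eq (6) with $c_3=c/3$. $\square$

### D.5 Proof of Corollary 2

Suppose a sequence of points has the following property: at each point, two functions of the class differ by more than $\varepsilon$, while their differences on the earlier points have Euclidean norm at most $\varepsilon$. Then the $\varepsilon$-eluder dimension is at least the length of the sequence [27].

Fix $\gamma\in(0,1]$. Apply Proposition 2 to the network model as in Appendix D.2, with $\Delta=N^{-\gamma/2}$, so that $d=N^{o(1)}$. Let $\mathbf w_i$ be the restriction of $\boldsymbol\theta_s$ to the $i$-th block, and represent arm $a$ by the input $\sum_i\mathbf x_i^a$. The blocks are disjoint, so these are networks and inputs of the stated form.

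Fix $s_0\in\mathcal A$ and list the other arms in any order. At arm $s$, the functions $f_{\boldsymbol\theta_s}$ and $f_{\boldsymbol\theta_{s_0}}$ differ by at least $\Delta-2\Delta/N>\Delta/2$. On the earlier arms their differences have norm at most $2\Delta/\sqrt N\le\Delta/2$.

So the eluder dimension at $\varepsilon=\Delta/2$ is at least $N-1$, while $d/\varepsilon=N^{\gamma/2+o(1)}$. As $\gamma$ is arbitrary, no polynomial bound holds. $\square$

## Appendix E Proofs of the upper bounds

### E.1 Proof of Proposition 3

With explicit feedback, each coin $B_i$ is revealed on an observed event $O_i$. Given the arm, this event is independent of $B_i$ and has probability at least $\rho(-1)^2$.

- In the list model, $B_1$ and $B_3$ are always seen. The click equals $B_2$ when $E=(1,0)$, and $B_4$ when $E=(0,1)$.
- In the leaky model, $B_1$ is always seen. The click equals $B_2$ when $E=1$, and $B_3$ when $E=0$.
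- In the network model, the click equals $B_i$ when $E=i$.

Let $\mathbf y_{t,i}=\mathbf 1\{O_{t,i}\}\,\mathbf x_i^{a_t}$ and $V_{t,i}=I+\sum_{j<t}\mathbf y_{j,i}\mathbf y_{j,i}^{\mathsf T}$. Define

$$\mathbf m_{t,i}(\boldsymbol\theta)=\sum_{j<t}\mathbf y_{j,i}\big(B_{j,i}-\rho(\mathbf y_{j,i}^{\mathsf T}\boldsymbol\theta)\big).$$

The centered coins are conditionally $\frac12$-sub-Gaussian. By the self-normalized bound [1, Theorem 1], for each $i$, with probability at least $1-1/T$,

$$\|\mathbf m_{t,i}(\boldsymbol\theta^*)\|^2_{V_{t,i}^{-1}}\le\tfrac12\log\big(T\sqrt{\det V_{t,i}}\big)\qquad\text{for all }t.$$

For $t\le T$, the right side is at most $\beta^2:=d\log(1+T)$.

Let $\Theta_t$ be the set of $\boldsymbol\theta$ in the unit ball with $\|\mathbf m_{t,i}(\boldsymbol\theta)\|_{V_{t,i}^{-1}}\le\beta$ for all $i$. The policy plays an arm maximizing $\max_{\boldsymbol\theta\in\Theta_t}f_{\boldsymbol\theta}(a)$, or any arm if $\Theta_t$ is empty. The event that $\boldsymbol\theta^*$ ever leaves $\Theta_t$ contributes at most $4$ to the expected regret.

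Otherwise, take $\boldsymbol\theta\in\Theta_t$ and put $\mathbf v=\boldsymbol\theta-\boldsymbol\theta^*$. Since $\rho'\ge\rho'(1)$ on $[-1,1]$,

$$\rho'(1)\big(\|\mathbf v\|^2_{V_{t,i}}-4\big)\le\mathbf v^{\mathsf T}\big(\mathbf m_{t,i}(\boldsymbol\theta^*)-\mathbf m_{t,i}(\boldsymbol\theta)\big)\le2\beta\|\mathbf v\|_{V_{t,i}}.$$

Thus $\|\mathbf v\|_{V_{t,i}}=O(\beta)$. By optimism, the regret in trial $t$ is at most $O(\beta)\sum_i\|\mathbf x_i^{a_t}\|_{V_{t,i}^{-1}}$.

Finally,

$$\mathbb E\|\mathbf x_i^{a_t}\|_{V_{t,i}^{-1}}\le\rho(-1)^{-2}\,\mathbb E\|\mathbf y_{t,i}\|_{V_{t,i}^{-1}},$$

and the elliptical potential bound [1, Lemma 11] gives $\sum_{t\le T}\|\mathbf y_{t,i}\|^2_{V_{t,i}^{-1}}\le2\beta^2$. By Cauchy–Schwarz, the expected regret is $O(\beta^2\sqrt T)$. $\square$

### E.2 Proof of Proposition 4

We follow the information-ratio method of [28]. The function $F$ is holomorphic on the polydisc of radius $\pi$, so its Taylor coefficients satisfy $\sum_{\mathbf j}|F_{\mathbf j}|\,2^{|\mathbf j|}<\infty$. Hence $\tau:=\sum_{|\mathbf j|>K}|F_{\mathbf j}|=O(2^{-K})$.

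The terms of degree at most $K$ are polynomials in $\boldsymbol\theta$, and lie in a space of dimension at most $(d+1)^K$. Each remaining monomial in the logits is an inner product of a tensor of features with a tensor power of $\boldsymbol\theta$, both of norm at most one. Weighting these tensors by $|F_{\mathbf j}|^{1/2}$, with the appropriate sign, writes the remainder as $\langle\Phi(a),\Psi(\boldsymbol\theta)\rangle$ in a Hilbert space. Both vectors have norm at most $\sqrt\tau$.

Condition on the history before trial $t$. Let $a^*$ be the optimal arm, with ties broken by a fixed rule, and let $p_a=\mathbb P(a^*=a)$. On the arms with $p_a>0$, define the matrix

$$X_{ab}=\sqrt{p_ap_b}\,\Big(\mathbb E[f_{\boldsymbol\theta^*}(a)\mid a^*=b]-\mathbb E[f_{\boldsymbol\theta^*}(a)]\Big).$$

Thompson sampling plays $a$ with probability $p_a$, so its expected regret in this trial is $\operatorname{tr}X$. By Pinsker's inequality, the information $I_t$ that it gains about $a^*$ is at least $2\|X\|_F^2$.

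The Taylor decomposition gives $X=X'+X''$, where $X'$ has rank at most $(d+1)^K$. The matrix $X''$ is a product of two operators with Hilbert–Schmidt norms at most $\sqrt\tau$ and $2\sqrt\tau$. Its nuclear norm is therefore at most $2\tau$.

Let $\Pi$ be the orthogonal projection onto the column space of $X'$. Then

$$\operatorname{tr}X=\operatorname{tr}(\Pi X)+\operatorname{tr}\big((I-\Pi)X''\big)\le\sqrt{\tfrac12(d+1)^KI_t}+2\tau.$$

The chain rule gives $\sum_t\mathbb E[I_t]\le\log|\mathcal A|$. Summing over $t$ and applying Cauchy–Schwarz proves Eq (7). $\square$
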